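# Optimal Quantum Algorithms for Robust Distribution Closeness Testing in Every $l^\alpha$-Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of quantum queries needed to decide whether two unknown distributions on $[n]$ are at distance at most $(1-\nu)\epsilon$ or at least $\epsilon$. Li and Luo proved the bound $O(1/(\nu\epsilon))$ for the $l^2$-distance. We extend their theorem to every $l^\alpha$-distance and give matching lower bounds, with no logarithmic factors. For $2\le\alpha\le\infty$ the complexity is $\Theta(1/(\nu\epsilon))$, with constants independent of $\alpha$. For fixed $1<\alpha<2$ and $\nu$ bounded away from $1$ it is
$$\Theta\Big(\frac1{\nu\epsilon}+\min\Big\{\frac{n^{1/\alpha-1/2}}{\nu^{1/\alpha}\epsilon},\ (\nu\epsilon^\alpha)^{-\frac1{2\alpha-2}}\Big\}\Big).$$
As a consequence, we determine the query complexity of estimating each $l^\alpha$-distance.

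## 1 Introduction

A property tester distinguishes objects that have a property from objects that are far from it, while inspecting as little of the object as possible. Quantum testers often need fewer queries than classical ones; see the survey [1].

A basic task of this kind is to compare two unknown distributions. Since two real sources seldom agree exactly, one wants a *robust* tester, which also accepts distributions that are merely close. Li and Luo [2] gave an optimal robust tester for the $l^2$-distance. Their method writes this distance as the length of a projected quantum state, which is a special feature of the Euclidean norm. They define the problem for every $l^\alpha$-distance, and this article treats it in that generality.

### 1.1 Query-access models and problem statements

For $x\in\mathbb R^n$ let $\|x\|_\alpha=(\sum_j|x_j|^\alpha)^{1/\alpha}$ and $\|x\|_\infty=\max_j|x_j|$. We use the model of [2, 3].

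**Definition 1 (Purified quantum query-access).** An oracle for a distribution $p$ on $[n]$ is a unitary $U_p$, on registers of known finite dimension, such that
$$U_p|0\rangle_A|0\rangle_B=\sum_{j=1}^n\sqrt{p_j}\,|\phi_j\rangle_A|j\rangle_B$$
for some unknown orthonormal states $|\phi_j\rangle$. A query is one use of an oracle or its inverse, possibly controlled.

**Definition 2 (Robust $l^\alpha$-closeness testing).** Let $\epsilon>0$ and $\nu\in(0,1]$. Given oracles for $p$ and $q$, output CLOSE if $\|p-q\|_\alpha\le(1-\nu)\epsilon$ and FAR if $\|p-q\|_\alpha\ge\epsilon$, with success probability at least $2/3$.

### 1.2 Contributions

For $2\le\alpha\le\infty$ let $T_\alpha(n,\epsilon,\nu)=1/(\nu\epsilon)$. For $1\le\alpha<2$ let
$$T_\alpha(n,\epsilon,\nu)=\frac1{\nu\epsilon}+\min\Big\{\frac{n^{1/\alpha-1/2}}{\nu^{1/\alpha}\epsilon},\ (\nu\epsilon^\alpha)^{-\frac1{2\alpha-2}}\Big\}.$$
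Throughout, an entry of a minimum whose exponent is undefined at $\alpha=1$ is omitted in that case.

**Theorem 3.** For all $\alpha\in[1,\infty]$, $\epsilon\in(0,2]$ and $\nu\in(0,1]$, robust $l^\alpha$-closeness testing can be solved with $O(T_\alpha(n,\epsilon,\nu))$ queries. The implied constant is absolute for $\alpha\ge2$ and depends only on $\alpha$ otherwise.

**Theorem 4.** Let $n\ge2$ and $\epsilon\in(0,1/2]$. Robust $l^\alpha$-closeness testing requires $\Omega(T_\alpha(n,\epsilon,\nu))$ queries in each of these cases:

- $2\le\alpha\le\infty$ and $\nu\in(0,1]$, with an absolute constant;
- $1\le\alpha<2$ and $0<\nu\le\nu_0<1$, with a constant depending only on $\alpha$ and $\nu_0$.

The main theorem of [2] is the case $\alpha=2$ of Theorem 3. Thus its bound holds unchanged for every $\alpha>2$, and fails for every $\alpha<2$. There is a second threshold at $\alpha=3/2$: for $\alpha>1$, constant $\epsilon$ and unrestricted $n$, the complexity is $\Theta(\nu^{-\max\{1,\,1/(2\alpha-2)\}})$.

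**Corollary 5.** Fix $\alpha$, and let $n\ge2$ and $\epsilon\le1/10$. Estimating $\|p-q\|_\alpha$ to additive error $\epsilon$, with probability at least $2/3$, has query complexity $\Theta(T_\alpha(n,\epsilon,1))$.

*Proof.* An estimator separates distance at most $2.5\epsilon$ from distance at least $5\epsilon$, so Theorem 4 gives the lower bound.

For the upper bound, maintain an interval $[a,a+3\delta]$ containing the distance, starting from $[0,2]$. While $3\delta>\epsilon$, test with thresholds $a+\delta$ and $a+2\delta$, and discard the third that the answer excludes. The parameters of this test satisfy $\nu'\epsilon'=\delta$ and $\epsilon'\ge\delta$. It therefore costs $O(T_\alpha(n,\delta,1))=O((\epsilon/\delta)T_\alpha(n,\epsilon,1))$. Repeat the $k$-th test from the end $O(k)$ times, so that it errs with probability at most $4^{-k}$. The total cost is $O(\sum_k k(2/3)^k)\,T_\alpha(n,\epsilon,1)$. ∎

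**Table 1.** Query complexity of estimating $\|p-q\|_\alpha$ to error $\epsilon$. The entries marked [6] are obtained by learning both distributions.

| | Earlier upper bound | This article |
|---|---|---|
| $\alpha=1$ | $\tilde O(\sqrt n/\epsilon^{2.5})$ [5] | $\Theta(\sqrt n/\epsilon)$ |
| $1<\alpha<2$ | $\tilde O(\min\{n^{1/\alpha}/\epsilon,\ \epsilon^{-\frac{\alpha}{\alpha-1}}\})$ [6] | $\Theta(\min\{n^{1/\alpha-1/2}/\epsilon,\ \epsilon^{-\frac{\alpha}{2\alpha-2}}\})$ |
| $\alpha=2$ | $O(1/\epsilon)$, from [2] | $\Theta(1/\epsilon)$ |
| $2<\alpha<\infty$ | $\tilde O(\min\{n^{1/\alpha}/\epsilon,\ \epsilon^{-\frac{\alpha}{\alpha-1}}\})$ [6] | $\Theta(1/\epsilon)$ |
| $\alpha=\infty$ | $\tilde O(1/\epsilon)$ [6] | $\Theta(1/\epsilon)$ |

These results concern robust testing. At $\nu=1$, Theorem 3 already follows from [2] and norm inequalities, and for $\alpha<2$ we do not claim that it is tight there. We count only queries, and make no claim about gate complexity.

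### 1.3 Techniques

The upper bound comes from a general tester for sums $\sum_jf(p_j-q_j)$ (Theorem 11). It resolves a gap $\Delta$ with $O(1+\sqrt{S/\Delta}+L/\Delta)$ queries, where $L$ bounds $f'$ and $S$ is the $L^1$-norm of the Fourier transform of $f''$. The square root is what lets us approximate $|t|^\alpha$ finely near zero at optimal cost.

The tester belongs to the dual adversary framework [7, 8], which Belovs [9] applied to distinguishing two known distributions. Our contribution is the feasible solution. It combines a Gaussian kernel of Schoenberg's type [10] with a Fourier formula for divided differences, a device from operator perturbation theory [11]. The kernel is chosen so that one estimate controls both $f$ and the kernel's own exponent.

For the lower bound, we perturb the uniform distribution by independent random variables. Their two possible laws are the spectral measures of two weighted paths that differ only in the last edge. We bound how fast queries move amplitude along the path. This follows the idea of Zhandry's recording method [12], and our recursion resembles the one for multi-collisions in [13]. Weighted paths also appear in query lower bounds for matrix functions [14].

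### 1.4 Related works on distribution testing

Bravyi, Harrow and Hassidim [4] estimated the $l^1$-distance with $O(\sqrt n/\epsilon^8)$ queries, and Montanaro [5] improved the dependence on $\epsilon$. Gilyén and Li [3] gave a robust $l^2$ tester with $\tilde O(1/(\nu\epsilon))$ queries, whose logarithmic factors were removed in [2]. An $\Omega(1/\epsilon)$ lower bound for $l^2$ appears in [15], and the dependence on the error probability is settled in [16]. Van Apeldoorn [6] learns a distribution to $l^\infty$ error $\eta$ with $\tilde O(1/\eta)$ queries, which gives the entries in Table 1 by Hölder's inequality.

For $l^1$ estimation, the lower bounds $\tilde\Omega(\sqrt n)$ and $\Omega(\sqrt n/(\epsilon\sqrt{\log(n/\epsilon)}))$ are due to [17] and [18]. Kayal, Magniez, Sen and Szabó [19] proved an $\Omega(\sqrt n)$ bound without logarithmic loss for image-size testing. They also use independent variables with matching moments, but analyse them by the polynomial method.

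For quantum states, Schatten distances of fixed order $\alpha>1$ and the operator norm distance can be estimated with $\mathrm{poly}(1/\epsilon)$ queries [20, 21]. Trace distance at rank $r$ takes $\tilde\Theta(r/\epsilon)$ queries [22]. Power sums of a single distribution are studied in [23].

## 2 Preliminaries

Inner products are conjugate-linear in the first argument, and $\mathrm i$ is the imaginary unit. We use the standard *hybrid bound*: changing the oracles by at most $\eta$ in operator norm changes the final state of a $T$-query algorithm by at most $T\eta$. We also use the following result as a subroutine.

**Theorem 6 (Li and Luo [2]).** For $\epsilon\in(0,1)$ and $\nu\in(0,1]$, robust $l^2$-closeness testing can be solved with $O(1/(\nu\epsilon))$ queries.

**Fourier representations.** For real $\rho\in L^1(0,\infty)$ put
$$f_\rho(t)=\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,\rho(\omega)\,d\omega .$$
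If $\varphi(t)=\int_0^\infty\cos(\omega t)\rho(\omega)\,d\omega$, write $\|\varphi\|_W=\|\rho\|_1$. This norm is invariant under dilation of $\varphi$. An even function $f$ with $f(0)=0$ and $f''=\varphi$ equals $f_\rho$.

We need two classical facts about an even, continuous, compactly supported real function $\varphi$.

- **(W1)** If $\varphi$ is Lipschitz, then $\|\varphi\|_W=O(\sqrt{\|\varphi\|_2\|\varphi'\|_2})$. This follows from $\|\rho\|_1\le R^{1/2}\|\rho\|_2+R^{-1/2}\|\omega\rho\|_2$ and Plancherel's theorem, by optimizing $R$.
- **(W2)** If $\varphi$ is convex on $[0,\infty)$, then $\rho\ge0$ and $\|\varphi\|_W=\varphi(0)$. This is Pólya's criterion.

**Factorizations.** An *input* is a pair $z=(U_p,U_q)$, and we write $z_j=p_j-q_j$. Let $X,Y$ be finite sets of inputs such that $(x_j)_j\ne(y_j)_j$ for all $x\in X$ and $y\in Y$.

**Definition 7.** A *factorization* of $E:X\times Y\to\mathbb C$ assigns to each $z\in X\cup Y$ vectors $w(z),u_1(z),\dots,u_n(z)$ in a Hilbert space, so that for all $x\in X$, $y\in Y$ and $j\in[n]$,
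$$\langle u_j(x),w(y)\rangle=\langle w(x),u_j(y)\rangle,\qquad E(x,y)=\sum_{j}(x_j-y_j)\langle u_j(x),w(y)\rangle .$$
We let $\operatorname{cost}(E)$ be the infimum of $\max_z\|w(z)\|\cdot\max_{z,j}\|u_j(z)\|$ over all factorizations.

The Hilbert space can be taken finite-dimensional, and by rescaling the two maxima can be taken equal. Direct sums then show that the cost is subadditive. It is also absolutely homogeneous. It is finite, because a function with one nonzero value has a factorization by scalars.

So the cost is a seminorm on a finite-dimensional space, and it obeys the triangle inequality for integrals. Tensoring all vectors of $z$ with a vector $e(z)$ gives
$$\operatorname{cost}\big(E(x,y)\langle e(x),e(y)\rangle\big)\le\operatorname{cost}(E)\max_z\|e(z)\|^2. \tag{1}$$

## 3 Quantum Algorithm

This section proves Theorem 3. We first turn a factorization into an algorithm, then construct a cheap factorization, and finally apply it to $l^\alpha$-distances.

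### 3.1 The tester

Suppose the constant function $1$ has a factorization in which every vector has squared norm at most $C$. Add a three-dimensional register $D$, let $o=|0\rangle_D|0\rangle_A|0\rangle_B$, and define
$$s_z=o+|1\rangle_DU_p|0\rangle|0\rangle+|2\rangle_DU_q|0\rangle|0\rangle,\qquad P_z=\tfrac13|s_z\rangle\langle s_z|\otimes I,$$
$$Z_j=(|1\rangle\langle1|-|2\rangle\langle2|)_D\otimes I_A\otimes|j\rangle\langle j|_B,\qquad r_{z,j}=Z_js_z-z_jo .$$
Here $I$ acts on the space of the factorization. With $R_z=\sum_jr_{z,j}\otimes u_j(z)$, put
$$a_x=(s_x\otimes w(x))\oplus R_x,\qquad b_y=R_y\oplus(-s_y\otimes w(y)).$$
Adjoin one more orthogonal unit vector $\star$. Let $\Pi_z=P_z\oplus(I-P_z)\oplus|\star\rangle\langle\star|$, and let $\Lambda$ project onto the span of $\{\star+a_x/(9\sqrt C):x\in X\}$. The projector $\Lambda$ does not depend on the actual input.

> **Algorithm 1.** Tester from a factorization.
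>
> **Input:** oracles $z=(U_p,U_q)$.
>
> **Output:** CLOSE if $z\in X$ and FAR if $z\in Y$, with probability at least $9/10$.
>
> 1. Set $t=\lceil4(1+27C)\rceil$ and prepare $t^{-1/2}\sum_{k=0}^{t-1}|k\rangle|\star\rangle$.
> 2. Controlled on the counter $k$, apply $V^k$, where $V=(2\Pi_z-I)(2\Lambda-I)$.
> 3. Measure whether the counter is still in the uniform superposition. Output CLOSE if it is, and FAR otherwise.

The analysis is a version of the effective spectral gap argument of [8].

**Lemma 8.** Algorithm 1 is correct and makes $O(1+C)$ queries.

*Proof.* Since $\langle s_z,Z_js_z\rangle=z_j$ and $\langle s_z,o\rangle=1$, we have
$$\langle s_z,r_{z,j}\rangle=0,\qquad\langle s_x,r_{y,j}\rangle-\langle r_{x,j},s_y\rangle=x_j-y_j .$$
Hence $\Pi_xa_x=a_x$ and $\Pi_yb_y=0$, and Definition 7 gives $\langle a_x,b_y\rangle=1$. The vectors $o,Z_1s_z,\dots,Z_ns_z$ are orthogonal, so
$$\|R_z\|^2=\sum_j(p_j+q_j)\|u_j(z)\|^2+\Big\|\sum_jz_ju_j(z)\Big\|^2\le6C .$$
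Thus $\|a_x\|,\|b_y\|\le3\sqrt C$. The algorithm outputs CLOSE with probability $\|M\star\|^2$, where $M=\frac1t\sum_{k<t}V^k$. There are two cases.

- If $z=x\in X$, both reflections fix $v=\star+a_x/(9\sqrt C)$. Therefore $\|M\star\|^2\ge|\langle v,\star\rangle|^2/\|v\|^2\ge9/10$.
- If $z=y\in Y$, then $v=\star-9\sqrt C\,b_y$ satisfies $\Lambda v=0$ and $\Pi_yv=\star$. Therefore $Vv=v-2\star$ and $M\star=(v-V^tv)/(2t)$. This has norm at most $(1+27C)/t\le1/4$.

**Complexity.** The state $s_z/\sqrt3$ is prepared with two queries, so a controlled $V$ takes $O(1)$ queries. It is applied $t-1$ times. ∎

### 3.2 Testing sums of a function of the differences

Fix $f=f_\rho$ with $\|\rho\|_1\le S$, and let $F(z)=\sum_jf(z_j)$. Define
$$\sigma(\zeta)=\int_\zeta^\infty\frac{|\rho(\omega)|}{\omega}\,d\omega,\qquad g=f_\sigma,\qquad\Gamma(x,y)=\sum_jg(x_j-y_j).$$
The function $\sigma$ is nonincreasing, and $\int_0^\infty\sigma=\|\rho\|_1\le S$. Both $\tau=\rho$ and $\tau=\sigma$ satisfy
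$$\zeta\int_\zeta^\infty\frac{|\tau(\omega)|}{\omega^2}\,d\omega\le\sigma(\zeta). \tag{2}$$
For $\rho$ this uses $\zeta\le\omega$, and for $\sigma$ it uses monotonicity.

Let $\mathcal H$ be the *real* Hilbert space of complex functions on $(0,\infty)$ with inner product $(h,h')=\operatorname{Re}\int\overline h\,h'\sigma\,d\zeta$. For $t\in\mathbb R$ let $\gamma_t(\zeta)=(e^{\mathrm i\zeta t}-1)/\zeta$. Then $\gamma_t\in\mathcal H$ and
$$\|\gamma_t-\gamma_s\|^2=2g(s-t). \tag{3}$$

**Lemma 9.** Let $Q(s,t)$ be either $\frac{f(s)-f(t)}{s-t}$ or $\frac{g(s-t)}{s-t}$, extended continuously to $s=t$. For every $s$ there is $h_s\in\mathcal H$ with $\|h_s\|^2\le S$ such that
$$Q(s,t)=Q(s,s)+(h_s,\gamma_t-\gamma_s)\quad\text{for all }t .$$

*Proof.* Let $\tau\in\{\rho,\sigma\}$. We have $f_\tau'(t)=\int_0^\infty\tau(\omega)\sin(\omega t)\,d\omega/\omega$. Averaging this over the segment from $s$ to $t$ gives
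$$\frac{f_\tau(t)-f_\tau(s)}{t-s}-f_\tau'(s)=\int_0^\infty\frac{\tau(\omega)}{\omega^2}\int_0^\omega\big[\sin(\omega s+\zeta(t-s))-\sin\omega s\big]\,d\zeta\,d\omega .$$
The bracket has absolute value at most $\zeta|t-s|$, so Fubini's theorem applies. The right side equals
$$\operatorname{Im}\int_0^\infty M_s(\zeta)(\gamma_t-\gamma_s)(\zeta)\,d\zeta,\qquad M_s(\zeta)=\zeta\int_\zeta^\infty e^{\mathrm i(\omega-\zeta)s}\frac{\tau(\omega)}{\omega^2}\,d\omega .$$
By (2), $|M_s|\le\sigma$. Put $h^\tau_s=\mathrm i\overline{M_s}/\sigma$, with value $0$ where $\sigma=0$. Then $\|h_s^\tau\|^2\le S$, and the expression above is $(h^\tau_s,\gamma_t-\gamma_s)$. Taking $\tau=\rho$ proves the first case.

In the second case $Q(s,s)=g'(0)=0$. Since $g$ is even, the formula for $\tau=\sigma$ at base point $0$ gives $Q(s,t)=-(h_0^\sigma,\gamma_{t-s})$. As $\gamma_t-\gamma_s=e^{\mathrm i\zeta s}\gamma_{t-s}$, we can take $h_s=-e^{\mathrm i\zeta s}h_0^\sigma$. ∎

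The next lemma is the key step.

**Lemma 10.** Suppose $|f'(z_j)|\le L$ for all $z\in X\cup Y$ and all $j$. For every $c>0$,
$$\operatorname{cost}\big((F(x)-F(y))e^{-c\Gamma}\big)\le L+\sqrt{S/c},\qquad\operatorname{cost}\big(\Gamma e^{-c\Gamma}\big)\le\sqrt{S/c}.$$

*Proof.* Let $Q$ be either function of Lemma 9. Let $G_1,\dots,G_n$ be independent standard Gaussian vectors in the finite-dimensional real span of all $\gamma_{z_j}$ and $h_{z_j}$. In the Hilbert space of square-integrable complex random variables, define
$$w(z)=\exp\Big(\mathrm i\sqrt c\sum_j(G_j,\gamma_{z_j})\Big),\qquad u_j(z)=\Big(Q(z_j,z_j)+\frac{\mathrm i}{\sqrt c}(G_j,h_{z_j})\Big)w(z).$$
Then $\|w(z)\|=1$ and $\|u_j(z)\|^2\le Q(z_j,z_j)^2+S/c$.

A standard Gaussian vector $G$ satisfies
$$\mathbb E\,e^{\mathrm i(G,v)}=e^{-\|v\|^2/2},\qquad\mathbb E\,(G,h)e^{\mathrm i(G,v)}=\mathrm i(h,v)e^{-\|v\|^2/2}.$$
Together with (3) and Lemma 9, this yields
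$$\langle u_j(x),w(y)\rangle=Q(x_j,y_j)e^{-c\Gamma},\qquad\langle w(x),u_j(y)\rangle=Q(y_j,x_j)e^{-c\Gamma}.$$

In the first case $Q$ is symmetric and $|Q(z_j,z_j)|\le L$, so these vectors factorize $(F(x)-F(y))e^{-c\Gamma}$ at the stated cost. In the second case $Q$ is antisymmetric. Negating $u_j(y)$ for all $y\in Y$ then gives the required factorization of $\Gamma e^{-c\Gamma}$. ∎

**Theorem 11.** Let $f=f_\rho$ with $\|\rho\|_1\le S$, and let $\theta\in\mathbb R$ and $\Delta>0$. Under the promise that $|f'(p_j-q_j)|\le L$ for all $j$, one can distinguish
$$\sum_jf(p_j-q_j)\le\theta\qquad\text{from}\qquad\sum_jf(p_j-q_j)\ge\theta+\Delta$$
with error probability at most $1/8$, using $O(1+\sqrt{S/\Delta}+L/\Delta)$ queries.

*Proof.* First let $X$ and $Y$ be finite sets of inputs of the first and second kind. Let $e(z)\in L^2(0,\infty)$ be the function $r\mapsto\exp(-r|F(z)-\theta-\Delta/2|)$. Then
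$$\langle e(x),e(y)\rangle=\frac1{F(y)-F(x)},\qquad\|e(z)\|^2\le\frac1\Delta .$$
For every $c>0$ we therefore have the identity
$$1=\int_0^c\Gamma e^{-c'\Gamma}\,dc'+(F(y)-F(x))\,e^{-c\Gamma}\,\langle e(x),e(y)\rangle .$$
Apply Lemma 10 and (1), and take $c=1/\Delta$. This gives
$$\operatorname{cost}(1)\le2\sqrt{Sc}+\frac{L+\sqrt{S/c}}\Delta=3\sqrt{\frac S\Delta}+\frac L\Delta .$$
By Lemma 8, $X$ and $Y$ are distinguished with error at most $1/10$ and at most $T=O(1+\sqrt{S/\Delta}+L/\Delta)$ queries. The bound $T$ does not depend on $X$ or $Y$.

The oracles range over a compact set. We can thus choose finite $X$ and $Y$ so that every promised input is within operator norm $1/(100T)$ of a chosen input of the same kind. By the hybrid bound, the resulting algorithm errs with probability at most $1/10+1/50<1/8$ on every promised input. ∎

### 3.3 Proof of Theorem 3

**The case $1\le\alpha<2$.** By scaling, there is $c_\alpha>0$ such that
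$$|t|^\alpha=c_\alpha\int_0^\infty(1-\cos\omega t)\,\omega^{-1-\alpha}\,d\omega .$$
Let $f$ be the same expression with the integral restricted to $(0,R)$. Then $f=f_\rho$ with $S=\|\rho\|_1=c_\alpha R^{2-\alpha}/(2-\alpha)$. Moreover,
$$0\le|t|^\alpha-f(t)\le\min\{|t|^\alpha,\,2c_\alpha R^{-\alpha}\}=O(\min\{R^{-\alpha},\,|t|R^{1-\alpha}\}).$$
Since $\|p-q\|_1\le2$, it follows that
$$0\le\|p-q\|_\alpha^\alpha-F=O(\min\{nR^{-\alpha},\,R^{1-\alpha}\}).$$
Let $\Delta=\nu\epsilon^\alpha/2$. This error is at most $\Delta$ for a suitable
$$R=O\big(\min\{(n/\Delta)^{1/\alpha},\ \Delta^{-1/(\alpha-1)}\}\big).$$
Close inputs then have $F\le\epsilon^\alpha-2\Delta$, and far inputs have $F\ge\epsilon^\alpha-\Delta$.

Next we bound the derivative:
$$|f'(t)|=c_\alpha|t|^{\alpha-1}\Big|\int_0^{R|t|}\frac{\sin v}{v^\alpha}\,dv\Big|=O(|t|^{\alpha-1}).$$
The integral is bounded because its pieces over the intervals $[k\pi,(k+1)\pi]$ alternate in sign and decrease in size, and the first piece is finite.

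If $\epsilon<1/2$, first run the tester of Theorem 6 with $l^2$ thresholds $\epsilon$ and $2\epsilon$, amplified to error $1/8$, and output FAR if it does. This costs $O(1/\epsilon)$ queries. Close inputs pass with probability at least $7/8$, because $\|p-q\|_2\le\|p-q\|_\alpha$. Inputs with $\|p-q\|_\infty>2\epsilon$ are rejected with probability at least $7/8$. If $\epsilon\ge1/2$ there are no such inputs, and we skip this step.

Now run the tester of Theorem 11 with $L=O(\epsilon^{\alpha-1})$. Its promise holds whenever $\|p-q\|_\infty\le2\epsilon$, so the total error is at most $1/4$.

**Complexity.** We have $L/\Delta=O(1/(\nu\epsilon))$ and
$$\sqrt{S/\Delta}=O\big(\min\{n^{1/\alpha-1/2}\Delta^{-1/\alpha},\ \Delta^{-1/(2\alpha-2)}\}\big),$$
which gives $O(T_\alpha(n,\epsilon,\nu))$ queries.

**The case $2\le\alpha\le\infty$.** All constants in this case are absolute. Decreasing $\nu$ only makes the problem harder, so assume $\nu\le1/3$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
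$$(a,\eta)=\begin{cases}(1,\ 1/\alpha)&\text{if }\alpha\le1/\nu,\\(1-\nu,\ \nu/2)&\text{if }\alpha>1/\nu,\end{cases}$$
$$\chi(t)=\chi_0\Big(\frac{|t|-a}\eta\Big),\qquad\phi(t)=(1-\chi(t))|t|^\alpha+\chi(t).$$
For $\alpha=\infty$ this means $\phi=\chi$, and we read $(1-\nu)^\alpha$ as $0$.

We have $\phi(t)=|t|^\alpha$ for $|t|\le1-\nu$, and $\phi(t)\ge\min\{1,|t|^\alpha\}$ everywhere. Take $f(t)=\phi(t/\epsilon)$. Close inputs have $F\le(1-\nu)^\alpha$, and far inputs have $F\ge1$. The gap is
$$\Delta=1-(1-\nu)^\alpha\ge\tfrac12\min\{1,\alpha\nu\},$$
so $\eta\Delta\ge\nu/4$. We claim that
$$\|\phi'\|_\infty=O(1/\eta),\qquad\|\phi''\|_W=O(1/\eta^2). \tag{4}$$

- Suppose $3\le\alpha<\infty$, and let $0\le k\le3$. On $[0,a+\eta]$ the $k$-th derivative of $t^\alpha$ is at most $\alpha^kt^{\alpha-k}$. The maximum of this bound is at most $e\alpha^k$ if $\alpha\le1/\nu$, and at most $2\alpha^ke^{-\alpha\eta}$ otherwise. Both are $O(\eta^{-k})$. Its $L^2$-norm on the interval is $O(\alpha^{-1/2})$ times its maximum, and $1/\alpha\le2\eta$. The $k$-th derivative of $\chi$ is $O(\eta^{-k})$, and for $k\ge1$ it is supported on two intervals of length $\eta$. Leibniz's rule now gives $\|\phi'\|_\infty=O(1/\eta)$ and $\|\phi^{(k)}\|_2=O(\eta^{1/2-k})$ for $k=2,3$. Then (W1) gives (4).
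- Suppose $\alpha=\infty$. The same argument applies, using only the bounds on $\chi$.
- Suppose $2\le\alpha<3$. Then $a=1$ and $\eta\in(1/3,1/2]$, so $\phi'$ is uniformly bounded. Let $\varphi(t)=\alpha(\alpha-1)\max\{0,1-|t|^{\alpha-2}\}$, with $\varphi=0$ if $\alpha=2$. By (W2), $\|\varphi\|_W\le6$. The function $\phi''+\varphi$ is constant on $[-1,1]$, supported in $[-3/2,3/2]$, and Lipschitz uniformly in $\alpha$. By (W1), $\|\phi''+\varphi\|_W=O(1)$, and (4) follows.

**Complexity.** By (4), Theorem 11 applies with $L=O(1/(\eta\epsilon))$ and $S=O(1/(\eta\epsilon)^2)$. Since $\Delta\le1$, it uses $O(1/(\eta\epsilon\Delta))=O(1/(\nu\epsilon))$ queries. ∎

## 4 Lower Bound

This section proves Theorem 4. We construct two laws on $\mathbb R$, one concentrated at $0$ and one near $\pm1$. We then show that they generate oracles that are hard to distinguish.

Let $\kappa\in(0,1]$ and let $k\ge2$ be even. Put
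$$a_0=a_1=1,\qquad a_l=\sqrt\kappa\,2^{\,l-k-2}\quad(2\le l\le k+1),\qquad b_l=\frac1{a_la_{l+1}}\quad(0\le l\le k).$$
Then
$$\sum_{l\ge2}a_l^2\le\kappa,\qquad b_l\le\frac8\kappa\,4^{k-l}. \tag{5}$$
On the space with basis $|0\rangle,\dots,|k+1\rangle$, let
$$J_1=\sum_{l=0}^kb_l\big(|l\rangle\langle l+1|+|l+1\rangle\langle l|\big),$$
and let $J_0$ be the same sum without the term $l=k$. For $h\in\{0,1\}$, let $\mu_h$ be the law of the outcome $\xi$ of measuring the observable $J_h$ in the state $|0\rangle$.

**Lemma 12.** For $1\le\alpha<2$, we have $\mathbb E_{\mu_0}|\xi|^\alpha\le\kappa^{1-\alpha/2}$ and $\mathbb E_{\mu_1}(|\xi|-1)^2\le\kappa$.

*Proof.* Both laws have second moment $b_0^2=1$. Let
$$v_{\rm even}=\sum_{r=0}^{k/2}(-1)^ra_{2r}|2r\rangle,\qquad v_{\rm odd}=\sum_{r=0}^{k/2}(-1)^ra_{2r+1}|2r+1\rangle .$$
Since $b_{l-1}a_{l-1}=b_la_{l+1}$, we have $J_0v_{\rm even}=0$ and $J_1v_{\rm odd}=|0\rangle$.

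The first identity gives $\mu_0(\{0\})\ge1/\|v_{\rm even}\|^2\ge1-\kappa$. Hölder's inequality then gives the first claim.

The second identity gives $\mu_1(\{0\})=0$ and $\mathbb E_{\mu_1}\xi^{-2}\le\|v_{\rm odd}\|^2\le1+\kappa$. The second claim follows from
$$(|\xi|-1)^2\le(|\xi|-1/|\xi|)^2=\xi^2+\xi^{-2}-2.\qquad∎$$

Let $|u\rangle,|v_1\rangle,\dots,|v_m\rangle$ be orthonormal, and let $\beta>0$. For $\xi\in\mathbb R^m$ define
$$B_j=\frac\beta{\sqrt m}\big(|v_j\rangle\langle u|-|u\rangle\langle v_j|\big),\qquad O_\xi=\exp\Big(\sum_{j=1}^m\xi_jB_j\Big).$$

**Lemma 13.** Suppose $16^k\ge m$. If an algorithm makes $T\le\kappa\sqrt m/(512\beta)$ calls to controlled $O_\xi^{\pm1}$, then its acceptance probabilities under $\xi\sim\mu_0^{\otimes m}$ and $\xi\sim\mu_1^{\otimes m}$ differ by at most $1/4$.

*Proof.* Defer all measurements. Each call can be written as $\exp(\Sigma\otimes\sum_j\xi_jB_j)$, where $\Sigma$ is diagonal on a control register and has entries in $\{0,\pm1\}$.

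Add $m$ hidden registers $\mathbb C^{k+2}$, each initially $|0\rangle$. For a matrix $K$, let $K^{(j)}$ denote its action on the $j$-th hidden register, and put
$$\mathcal A[K]=\Sigma\otimes\sum_jB_j\otimes K^{(j)} .$$
In *run $h$*, replace each call by the evolution $\dot\Psi_h=\mathcal A[J_h]\Psi_h$ for unit time. The operators $J_h^{(j)}$ commute. Expanding in their joint eigenbasis shows that, after tracing out the hidden registers, run $h$ is exactly the algorithm with $\xi\sim\mu_h^{\otimes m}$.

Let $N_l=\sum_j\sum_{r\ge l}|r\rangle\langle r|^{(j)}$ count the hidden registers at position at least $l$. Let $n_l$ be the largest expectation of $N_l$ at any time in either run. In particular $n_0=m$.

Take $K=|l+1\rangle\langle l|\pm|l\rangle\langle l+1|$, and let $\Phi,\Psi$ be states occurring in the runs. Since $\sum_j(K^\dagger K)^{(j)}\preceq N_l$, the Cauchy–Schwarz inequality gives
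$$\Big|\sum_j\big\langle\Phi,(\Sigma\otimes|v_j\rangle\langle u|\otimes K^{(j)})\Psi\big\rangle\Big|\le\sum_j\big\|\langle v_j|\Phi\big\|\,\big\|K^{(j)}\Psi\big\|\le\sqrt{n_l}.$$
Taking adjoints gives the same bound for the terms with $|u\rangle\langle v_j|$. Hence
$$|\langle\Phi,\mathcal A[K]\Psi\rangle|\le2\beta\sqrt{n_l/m}. \tag{6}$$

The expectation of $N_{l+1}$ starts at zero and changes only during calls. For $l<k$, its derivative is the expectation of
$$[N_{l+1},\mathcal A[J_h]]=b_l\,\mathcal A\big[\,|l+1\rangle\langle l|-|l\rangle\langle l+1|\,\big].$$
By (5), (6) and the bound on $T$,
$$n_{l+1}\le\frac{2T\beta}{\sqrt m}\,b_l\sqrt{n_l}\le\frac{4^{k-l}}{32}\sqrt{n_l}.$$
Since $n_0\le16^k$, induction gives $n_l\le16^{k-l}$. Thus $n_k\le1$.

The overlap $\langle\Psi_0,\Psi_1\rangle$ starts at $1$ and also changes only during calls. Its derivative is $\langle\Psi_0,\mathcal A[J_1-J_0]\Psi_1\rangle$. By (6), its total change is at most $2T\beta b_k/\sqrt m\le1/32$. The final states therefore have trace distance at most $\sqrt{1-(31/32)^2}<1/4$. ∎

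*Proof of Theorem 4.* We start with the standard two-point argument. The distributions $p=(\frac12+t,\frac12-t)$ and $q=(\frac12-t,\frac12+t)$ are at distance $2^{1+1/\alpha}t$. The two values of $t$ that give distances $\epsilon$ and $(1-\nu)\epsilon$ lie in $[0,1/4]$ and differ by at most $\nu\epsilon/2$. Implement each oracle by a rotation followed by copying the label to $A$. The oracles for the two values differ by $O(\nu\epsilon)$ in operator norm, so the hybrid bound gives $\Omega(1/(\nu\epsilon))$. This settles $\alpha\ge2$, and also $n\le3$.

Now let $1\le\alpha<2$, $n\ge4$ and $\nu\le\nu_0$. Put
$$\Delta=\epsilon^\alpha-((1-\nu)\epsilon)^\alpha\in[\nu\epsilon^\alpha,\,2\nu\epsilon^\alpha],\qquad\lambda=(1-\nu_0)^2/3 .$$
Let $m$ be the largest integer with $2m+2\le n$ and $\Delta m^{\alpha-1}\le2^{-\alpha}$. Since $\Delta\le\epsilon^\alpha\le2^{-\alpha}$, we have $m\ge1$, and hence
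$$m=\Omega\big(\min\{n,\ \Delta^{-1/(\alpha-1)}\}\big).$$
Define $\beta,d\in[0,1/2]$ by
$$\beta^\alpha=\Delta m^{\alpha-1},\qquad2d^\alpha=((1-\nu)\epsilon)^\alpha-\lambda\Delta .$$
The last expression is nonnegative by the choice of $\lambda$. Fix $\kappa\le10^{-6}$, depending only on $\alpha$ and $\nu_0$, such that $100\kappa^{1-\alpha/2}\le\lambda/2$. Choose an even $k\ge2$ with $16^k\ge m$.

In register $B$ take $|u\rangle=(2m)^{-1/2}\sum_{j=1}^{2m}|j\rangle$ and $|v_j\rangle=(|2j-1\rangle-|2j\rangle)/\sqrt2$. Let $U_p$ (upper signs) and $U_q$ (lower signs) prepare
$$O_\xi^{\pm1}\Big(\tfrac1{\sqrt2}|u\rangle+\sqrt{\tfrac14\pm\tfrac d2}\,|n-1\rangle+\sqrt{\tfrac14\mp\tfrac d2}\,|n\rangle\Big)$$
and then copy the label to $A$. These oracles satisfy Definition 1, with signs absorbed into the $|\phi_j\rangle$. Each consists of fixed unitaries and one call to $O_\xi^{\pm1}$.

Write $\vartheta=\beta\|\xi\|_2/\sqrt m$ and $\operatorname{sinc}t=(\sin t)/t$. Then
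$$O_\xi^{\pm1}|u\rangle=\cos\vartheta\,|u\rangle\pm\frac{\beta\operatorname{sinc}\vartheta}{\sqrt m}\sum_j\xi_j|v_j\rangle .$$
So coordinates $2j-1$ and $2j$ of $p-q$ are $\pm(\beta\xi_j/m)\operatorname{sinc}2\vartheta$, and the last two coordinates are $\pm d$. Consequently
$$\|p-q\|_\alpha^\alpha=((1-\nu)\epsilon)^\alpha+(2H-\lambda)\Delta,\qquad H=|\operatorname{sinc}2\vartheta|^\alpha\cdot\frac1m\sum_j|\xi_j|^\alpha .$$
By Lemma 12 and Markov's inequality, each of the following holds with probability at least $0.99$.

- Under $\mu_0^{\otimes m}$, we have $H\le100\kappa^{1-\alpha/2}\le\lambda/2$. Then $\|p-q\|_\alpha\le(1-\nu)\epsilon$.
- Under $\mu_1^{\otimes m}$, we have $\frac1m\sum_j(|\xi_j|-1)^2\le10^{-4}$. Then $2\vartheta\le1.01$ and $\frac1m\sum_j|\xi_j|\ge0.99$, so $H\ge(0.83\cdot0.99)^\alpha>2/3$. Since $\lambda\le1/3$, this gives $\|p-q\|_\alpha\ge\epsilon$.

A correct tester thus outputs FAR with probability at most $0.34$ in the first case and at least $0.66$ in the second. By Lemma 13, its number of queries exceeds
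$$\frac{\kappa\sqrt m}{512\beta}=\frac{\kappa\,m^{1/\alpha-1/2}}{512\,\Delta^{1/\alpha}}=\Omega\Big(\min\Big\{\frac{n^{1/\alpha-1/2}}{\nu^{1/\alpha}\epsilon},\ (\nu\epsilon^\alpha)^{-\frac1{2\alpha-2}}\Big\}\Big).$$
Together with the two-point bound, this proves the theorem. ∎

## 5 Conclusion and open problems

We have extended the robust $l^2$ tester of Li and Luo to all $l^\alpha$-distances. The query bounds are optimal up to constants for $\alpha\ge2$, and also for $\alpha<2$ when $\nu$ is bounded away from $1$. They yield optimal estimators for all these distances. Some questions remain.

- Can the same query bounds be achieved with a comparable number of elementary gates?
- For $\alpha<2$, how does the complexity depend on $1-\nu$ as $\nu$ approaches $1$?
- Is there an analogous characterization for every permutation-invariant norm?
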